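# Agent Memory Beyond Order-Oblivious Retention: Time-Aware Scores Fall to Chance Below a Square-Root Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a memory decide an access request by keeping the $b$ highest-scoring lines of a log? For $m$ events on the queried key, Guo and Guo proved that selection which ignores time order has error at least $\frac12-\frac b{m-1}$. We remove that hypothesis and strengthen the conclusion. With leases and two source ranks, the same bound holds in the worst case for scores that see the time stamp and full content of each line, together with the multiset of all contents in the log. The best advantage over guessing is then $\Theta(b/m)$ for $b\ge2$. With $L\ge3$ ranks, the worst-case error is exactly one half for $b\le\sqrt{Lm}/50$, and the best advantage is $\exp(-\Theta(Lm/b))$ for $60\sqrt{Lm}\le b\le m/1000$. Order-oblivious rules obey these stronger bounds for every $L\ge1$. We also prove Guo and Guo's conjecture that, with leases and two ranks, no fixed score is exact at a bounded budget.

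## 1 Introduction

A common design for agent memory gives each record a score and keeps the top of the ranking. The reader then answers from what was kept. This design is under strain when records supersede one another, because the value of a line depends on the other lines in the log.

Guo and Guo [1] made the difficulty precise for an access process with ranked sources and expiring grants. Their Theorem 8 shows that every order-oblivious rule with a budget of $b$ lines gives every reader an error of at least $\frac12-\frac b{m-1}$ on a chain of $m$ events. The bound is attained on that chain. It does not apply to a score that reads the time stamp, and recency solves the chain with one line. We ask what such scores can guarantee on all histories.

**Time stamps do not lift the bound.** We study *priority rules*, a class that contains every order-oblivious rule and every fixed score of a line's time, rank, decision and lease. With two ranks, an answer can depend on the last event of each rank. One ranking cannot reliably keep both, and the error is again at least $\frac12-\frac b{m-1}$ (Section 2.3).

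**Order-oblivious retention reaches chance at a finite chain length.** The chain of [1] occupies slots known to the reader, and it is not the hardest case. With one rank and no leases, the worst-case error is one half as soon as $m\ge8b^2$ (Section 2.4). At $b=2$ and $m=33$, for example, this raises the bound from $0.4375$ to $0.5$.

**Three ranks bring time-aware scores to the same level.** Leases and ranks can compute the parity of the last events of several chains. A ranking can exploit time order in only one of them (Section 2.5). Up to constants in the threshold and the exponent, no priority rule then does better than a uniform sample of the events (Section 2.6).

**Contributions.**

1. The bound of [1] for a strictly larger class of memories, with an upper bound of matching order at two ranks (Theorem 6(a)).
2. A budget threshold of order $\sqrt{Lm}$ below which no advantage can be guaranteed, and the order of the exponent above it (Theorem 6(b) and (c)).
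3. A proof of Conjecture 15 of [1] for every lease bound, and a quantitative version on logs of quadratic length (Proposition 11 and Corollary 12).

## 2 Theory: ranks, leases and the limits of one ranking

### 2.1 Model

We use the access process of [1], restricted to direct events on the queried key. Lower bounds for this restriction also hold for the full process.

**Definition 1 (Access process on one key).** A *history* has one line at each time $t\in[T]=\{1,\dots,T\}$. Its content is either null, written $\varnothing$, or an *event* $(a,\ell,\lambda)$. Here $a=1$ is a grant, $a=0$ is a withdrawal, $\ell\in[L]$ is the rank, and $\lambda\in\{0,\dots,T-1\}\cup\{\infty\}$ is the lease. An event with $\lambda=\infty$ is *permanent*, and all withdrawals are permanent.

The *record* is initially empty. A record $(a,\ell,u)$ is *live* at time $t$ if $t\le u$. An event at time $t$ is *blocked* if the record is live and has a strictly higher rank. Otherwise it is *applied* and writes $(a,\ell,t+\lambda)$. We call $t+\lambda$ its *expiry*. The answer is APPROVE if the final record is a grant that is live at $T$, and DENY otherwise.

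The answer always rests on a few lines.

**Lemma 2 (One line per rank suffices).** Replacing all events except the last one of each rank by null lines does not change the answer.

*Proof.* Induct on the number of ranks present, the case of none being trivial. Take the last event of the highest rank present, with expiry $u$. It is applied in both histories and overwrites everything earlier. If $u\ge T$, it decides both answers. Otherwise both replays restart, as from an empty record, on the events after time $u$. These have lower ranks, and the reduced history keeps exactly the last of each rank among them. ∎

### 2.2 Priority memories

**Definition 3 (Priority rule).** Number the $m$ events of a history in uniformly random order. A *priority rule* with budget $b$ sees $T$, the contents of the events in that order, and an independent random seed. It chooses a number $b'\le b$ and a total order on
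$$([m]\cup\{\varnothing\})\times[T].$$
The line at time $t$ is identified with $(i,t)$ if it holds event $i$, and with $(\varnothing,t)$ if it is null. The rule keeps the $b'$ highest lines of the history. Their times and contents form the *view*. A *reader* is any randomized function of the view, $T$, $m$ and the seed.

Top-$b$ retention by a *fixed score* $\sigma(c_t,t,T)$ of the content $c_t$ and the time is a priority rule. The score may be random, and ties are broken by an order on lines chosen independently of the history.

A rule $\mathrm{Ret}(c,\xi)\subseteq[T]$ is *order oblivious* [1, Definition 5] if
$$\mathrm{Ret}(c\circ\pi,\xi\circ\pi)=\pi^{-1}\mathrm{Ret}(c,\xi)$$
for all permutations $\pi$ of $[T]$. The auxiliary keys $\xi_t$ are i.i.d., continuous and independent of the log.

**Lemma 4 (Inclusion).** Every order-oblivious rule has the same view laws as a priority rule whose order on event lines depends only on event numbers.

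*Proof.* Let $b_c$ count the retained lines of content $c$. By equivariance, the law of $(b_c)_c$ depends only on the multiset of contents. The law of the retained set is invariant under permutations of times that preserve contents. Given the counts, it is therefore uniform.

To simulate it, draw the counts from the seed. Put first the $b_c$ lowest-numbered events of each non-null content $c$, then the null lines in random order, then the remaining events. Order the events within each group by number, and take $b'=\sum_cb_c$. ∎

**Definition 5 (Worst-case error).** Consider all histories of length $T$ with exactly $m$ events. The error of a rule and a reader is the mean of two numbers: their largest error probability on an APPROVE history, and their largest on a DENY history. Put
$$\mathrm{Err}_L(b,m)=\sup_{T\ge m}\ \inf_{\text{priority rule, reader}}\ \text{error}.$$
Define $\mathrm{Err}^{\rm obl}_L(b,m)$ in the same way for order-oblivious rules.

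Thus $\mathrm{Err}_L\le\mathrm{Err}^{\rm obl}_L\le\frac12$, and both are nondecreasing in $L$. The value $\frac12$ means that every fixed advantage over guessing is lost on sufficiently long logs. In this notation, Theorem 8 of [1] gives $\mathrm{Err}^{\rm obl}_L\ge\frac12-\frac b{m-1}$ for odd $m\ge3$.

**Theorem 6 (Bounds for priority retention).** Let $m\ge2$ and $1\le b,L\le m$.

(a) With two ranks,
$$\frac12-\frac b{m-1}\ \le\ \mathrm{Err}_2(b,m)\ \le\ \frac12-\frac{b-1}{6m}.$$

(b) With $L\ge3$ ranks,
$$\mathrm{Err}_L(b,m)=\tfrac12\qquad\text{if } b\le\sqrt{Lm}/50,\tag{1}$$
$$\mathrm{Err}_L(b,m)\ge\tfrac12-\tfrac12e^{-Lm/(16000\,b)}\qquad\text{if } b\le m/1000,\tag{2}$$
$$\mathrm{Err}_L(b,m)\le\tfrac12-e^{-2000\,Lm/b}\qquad\text{if } b\ge60\sqrt{Lm}.\tag{3}$$

(c) Statements (1) to (3) hold for $\mathrm{Err}^{\rm obl}_L(b,m)$ for every $L\ge1$. For $L\le2$ the lower bounds use only permanent events of rank one.

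Each lower bound in the theorem comes from a *balanced* law on histories, one under which both answers have probability $\frac12$. The law places a fixed list of named events at random times. The rule's numbering and seed are independent of this placement, so conditioning on them leaves a fixed order on the possible lines. We reveal that order and the names of retained events to the reader, and may then assume $b'=b$.

We use the standard fact that the best error under a balanced law is $\frac12(1-\mathrm{TV})$. Here $\mathrm{TV}$ is the total variation distance between the view laws given the two answers.

A retained null line carries information, since it shows that no event occurred at its time. The next lemma removes this effect. The *event view* consists of the $b$ highest event lines, or all of them if there are fewer.

**Lemma 7 (Null lines can be ignored).** Suppose that under a balanced law on histories of length $T$, every reader of the event view has error at least $\beta$, for every fixed order. For each integer $W>b$ there is a balanced law on histories of length $WT$ under which every reader of the actual view has error at least $(1-b/W)\beta$, for every fixed order. The construction preserves the number of events and takes a fixed list of contents to a fixed list. The statement also holds when restricted to orders that compare events by name only.

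*Proof.* Draw $\omega$ uniformly from $\{0,\dots,W-1\}$. Move each event from time $t$ to $Wt-\omega$, and replace each finite lease $\lambda$ by $W\lambda+W-1$. An expiry $u$ becomes $W(u+1)-1-\omega$. This is at least $Wt-\omega$ exactly when $u\ge t$, and at least $WT$ exactly when $u\ge T$. The answer is unchanged.

Fix an order, and let $Z$ be the times of the $b$ highest possible null lines. For at least $W-b$ values of $\omega$, no time in $Z$ is congruent to $-\omega$ modulo $W$. For such an $\omega$ these null lines are always present. The view is then the top $b$ among them and the event view, so it is a function of the event view. The conditional error is at least $\beta$. ∎

We may also prepend rank-one withdrawals at fixed times. They change no answer, and the new event view is a function of the old one. For the lower bounds of Theorem 6 it therefore suffices to treat event views of a fixed list of *at most* $m$ events, and then let $W\to\infty$.

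### 2.3 Two ranks

The following fooling-set argument limits how often one ranking can keep two deciding lines together.

**Lemma 8 (Crossing histories).** Let $X_1,Y_1,\dots,X_g,Y_g$ be distinct event lines, with $g\ge1$. Suppose history $h_k$ contains $X_l$ for all $l\ge k$ and $Y_l$ for all $l\le k$. For every fixed order, some $h_k$ contains at least $g-1$ event lines, other than $X_k$ and $Y_k$, that lie above the lower of these two. In particular, if the event view of every $h_k$ contains both $X_k$ and $Y_k$, then $g\le b-1$.

*Proof.* Choose $k$ so that $X_k$ or $Y_k$ is the lowest of all $2g$ lines. For each $l\ne k$, both $X_l$ and $Y_l$ lie above it, and $h_k$ contains one of them. ∎

To turn this into an error bound, we need a comparison about which either side alone says almost nothing. As in Srinivasan and Yehudayoff [2], we obtain it from Hilbert's inequality [3]. For finitely supported real sequences on the integers,
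$$\Bigl|\sum_{u\ne s}\frac{\phi(u)\psi(s)}{s-u}\Bigr|\le\pi\|\phi\|_2\|\psi\|_2 .$$
Draw $(u,s)\in[K]^2$, $u\ne s$, with probability proportional to $1/|s-u|$. The normalizing sum is $2K(H_K-1)$, where $H_K=\sum_{j\le K}1/j$. Hence, whenever $|\phi|,|\psi|\le1$,
$$\bigl|\mathbb E[\operatorname{sgn}(s-u)\phi(u)\psi(s)]\bigr|\le\frac{\pi}{2(H_K-1)}.\tag{4}$$

**Proposition 9 (The bound survives time stamps).** $\mathrm{Err}_2(b,m)\ge\frac12-\frac b{m-1}$.

*Proof.* Let $n=\lfloor m/2\rfloor$ and $K\ge2n$. Take consecutive blocks of $K$ slots, numbered $0,\dots,2n$, followed by one more slot. For each $k\in[n]$ there is a rank-two grant $x_k$ with lease $(2k-1)K$ and a permanent rank-one grant $y_k$.

Draw independent pairs $(u_k,s_k)$ from the law above. The *active line* of $x_k$ is at offset $u_k$ of block $n+1-k$, so it expires at offset $u_k$ of block $n+k$. The active line of $y_k$ is at offset $s_k$ of block $n+k$.

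Draw $J$ uniformly and independently from $[n]$. History $h_J$ uses the active lines of $x_k$ for $k\ge J$ and of $y_k$ for $k\le J$. Every other event sits in its own reserved slot of block $0$. The last events of the two ranks are $x_J$ and $y_J$. By Lemma 2 the answer is APPROVE exactly when $s_J>u_J$, and the law is balanced.

Fix an order. Call $k$ *exposed* if, in $h_k$, fewer than $b$ events other than $x_k,y_k$ lie above the lower of these two. For each realization of the pairs, Lemma 8 applied to the exposed indices shows that there are at most $b$ of them. So $J$ is exposed with probability at most $b/n$.

Now condition on $J$ and on all pairs except $(u,s)=(u_J,s_J)$. The other $2n-2$ events are then fixed. Let $U$ be the set of offsets $u$ at which fewer than $b$ of them lie above $x_J$, and define $S$ likewise for $y_J$. Exposure is the event $(u,s)\in U\times S$.

If $u\notin U$, then $x_J$ is not retained and the event view depends only on $s$. If $u\in U$ and $s\notin S$, it depends only on $u$. Write the reader's output as $\pm1$ and apply (4) on these two rectangles. This gives
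$$1-2\,\text{error}=\mathbb E[\operatorname{sgn}(s_J-u_J)\cdot\text{output}]\le\frac bn+\frac\pi{H_K-1}.$$
Let $K\to\infty$ and use $2n\ge m-1$. ∎

**Proposition 10 (The order $b/m$ is attained).** $\mathrm{Err}_2(b,m)\le\frac12-\frac{b-1}{6m}$.

*Proof.* Put $p=(b-1)/m$ and $w=1/(2+p)$, so that $1-w=w(1+p)$. The seed chooses one of two modes.

With probability $w$, put the rank-one events first, latest first. The reader approves exactly when the last of them exists and is a grant with expiry at least $T$.

With probability $1-w$, put first the $b-1$ lowest-numbered rank-one events, or all of them if there are fewer. Follow them by the rank-two events, latest first. The reader learns the last rank-two event and its expiry $u$, with $u=0$ if there is none. If $u\ge T$, it returns that event's decision. If $u<T$, it approves with probability $w/(1-w)$ when it sees a rank-one event after time $u$, and otherwise denies.

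Suppose $u\ge T$. The second mode is then correct, so the error is at most $w$.

Suppose $u<T$. By Lemma 2 the answer is APPROVE exactly when the first mode approves and some rank-one event follows $u$. On a DENY history, one mode never approves and the other contributes at most $w$ to the approval probability. On an APPROVE history, the second mode retains the last rank-one event with probability at least $p$. The approval probability is then at least $w+wp=1-w$.

In every case the error is at most $w\le\frac12-\frac p6$. ∎

This proves Theorem 6(a). For fixed scores, much shorter logs suffice, and the error stays positive until almost every event is kept.

**Proposition 11 (Fixed scores on logs of quadratic length).** Let $1\le b<m-1$. There is a balanced law on two-rank histories of length $2(m-1)^2$, with at most $m$ events, under which every fixed score and every reader have error at least
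$$\frac12\Bigl(1-\frac b{m-1}\Bigr)^2>\frac12-\frac b{m-1}.$$

*Proof.* Put $n=m-1$ and $T=2n$. For $i,j\in[n]$, let $x_i$ be a rank-two grant at time $n+1-i$ with expiry $n+i-1$, and let $y_j$ be a permanent rank-one grant at time $n+j$. History $h(i,j)$ contains $x_i,\dots,x_n$ and $y_1,\dots,y_j$. Its answer is APPROVE exactly when $j\ge i$. Choose uniformly from the list
$$h(1,0),\ h(1,1),\ h(2,1),\ h(2,2),\ \dots,\ h(n,n-1),\ h(n,n),$$
whose answers alternate.

Fix the score's randomness, and split the list into maximal runs with a common event view. Call a run *positive* if it begins and ends with APPROVE. The expected number of wrong answers on the list is at least $n$ minus the number of positive runs.

Consider a positive run from $h(j,j)$ to $h(i,i)$ with $i<n$. Adding $y_j$ changed the view at its start, and removing $x_i$ changes it at its end. Its view therefore contains both lines. The indices $i$ and $j$ increase from one such run to the next, so Lemma 8 applies to the lines $x_i,y_j$ and the histories $h(i,i)$. There are at most $b-1$ such runs, and hence at most $b$ positive runs.

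The error is thus at least $\frac12(1-b/n)$. Apply Lemma 7 with $W=n$. ∎

The leases above grow with $m$. Conjecture 15 of [1] concerns a process with a given lease bound, so we prove it with the shortest lease that process allows.

**Corollary 12 (No fixed score is exact).** For every $b\ge1$, every fixed score with top-$b$ retention and every reader err with positive probability on some history of length $5b$ with two ranks and leases in $\{0,\infty\}$.

*Proof.* There are finitely many such histories, so it suffices to treat a deterministic score and reader. Avoid the times of the $b$ highest possible null lines. As in Lemma 7, the view is then a function of the event view.

In the first $2b$ remaining slots define rank-two lines $x_1,\dots,x_{2b}$ in time order. They are withdrawals at odd indices and grants of lease $0$ at even indices. In the last $2b$ slots define rank-one lines $y_1,\dots,y_{2b}$, which are withdrawals at odd indices and permanent grants at even indices.

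For $k\in[b]$, let $h_k$ contain $x_1,\dots,x_{2(b+1-k)}$ and $y_1,\dots,y_{2k}$. Its answer is APPROVE. Deleting either $X_k=x_{2(b+1-k)}$ or $Y_k=y_{2k}$ changes the answer to DENY. By Lemma 8, for some $k$ one of these two lines is outside the event view of $h_k$. Deleting it changes the answer and leaves the view unchanged. ∎

### 2.4 Hiding the last event of a chain

Take $2n$ named *markers*, of which $n$ carry the letter $0$ and $n$ the letter $1$. A *placement* in $[N]$ assigns them distinct positions. Its *bit* is the letter of the last marker. An *opposite pair* consists of laws $\mu_0,\mu_1$ on placements such that the bit is always $z$ under $\mu_z$.

The first lemma adapts Beigel's block-by-block growth argument [4].

**Lemma 13 (A few markers do not reveal the bit).** Let $d\ge1$, $n=4d^2$ and $\delta>0$. For some $N$ there is an opposite pair under which the joint positions of any $d$ or fewer markers have laws within total variation $\delta$.

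*Proof.* Take $N=In$ with $I\ge2$. A *test* is a convex combination of $[0,1]$-valued functions of the placement, each depending on at most $d$ markers. By the minimax theorem, the smallest achievable distance is
$$g=\min_{\mu_0,\mu_1}\max_{\text{tests }P}\bigl(\mathbb E_{\mu_1}P-\mathbb E_{\mu_0}P\bigr)=\max_{\text{tests }P}\Bigl(\min_{\text{bit }1}P-\max_{\text{bit }0}P\Bigr).$$
Suppose $g>0$. Subtract a constant from an optimal test to get a function $Q$ with $|Q|\le1$, with $Q\ge g/2$ on bit $1$ and $Q\le-g/2$ on bit $0$. For $2\le i\le I$, let $M_i$ be the maximum of $|Q|$ over placements in $[in]$.

Fix $2\le i<I$ and a placement $\tau$ attaining $M_i$, with bit $z$. Give each of the $n$ markers of letter $1-z$ its own position in $\{in+1,\dots,(i+1)n\}$. Move each of them there independently with probability $s$, and let $\phi(s)$ be the expected value of $Q$. Then $\phi$ is a polynomial of degree at most $d$, and $|\phi|\le M_{i+1}$ on $[0,1]$.

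We have $\phi'(0)=\sum_x\bigl(Q(\tau^x)-Q(\tau)\bigr)$, where $\tau^x$ is $\tau$ with only marker $x$ moved. Each such move reverses the bit. All $n$ terms therefore have the same sign and absolute value at least $M_i$.

Markov's inequality for polynomials of degree at most $d$ states that $\max_{[0,1]}|\phi'|\le2d^2\max_{[0,1]}|\phi|$ [5]. It gives $4d^2M_i\le2d^2M_{i+1}$. Since $M_2\ge g/2$ and $M_I\le1$, we obtain $g\le2^{3-I}$. Take $I$ large. ∎

Call integers $n\ge1$, $k\ge0$ *admissible* if $n\ge4k^2$ or $n\ge30k$, and put
$$\varepsilon(n,k)=\begin{cases}0&\text{if } n\ge4k^2,\\ e^{-n/(30k)}&\text{otherwise.}\end{cases}$$

**Lemma 14 (Larger sets of markers).** For admissible $n,k$ and $\delta>0$, there is an opposite pair in some $[N]$ under which the joint positions of any $k$ or fewer markers have laws within total variation $\varepsilon(n,k)+\delta$.

*Proof.* The case $k=0$ is trivial. Otherwise take $d=k$ if $n\ge4k^2$, and $d=\lfloor n/(30k)\rfloor$ if not. In both cases $d\ge1$ and $4d^2\le n$.

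Choose $4d^2$ markers of each letter uniformly and call them active. Put every inactive marker in its own reserved position among the first $2n$. Place the active ones after position $2n$ by Lemma 13.

Fix a set of at most $k$ markers. Given the active set, the distance is at most $\delta$ unless more than $d$ of the fixed markers are active. This cannot happen if $d=k$. In the other case its probability is at most
$$\binom k{d+1}\Bigl(\frac{4d^2}n\Bigr)^{d+1}\le\Bigl(\frac{4ekd}n\Bigr)^{d+1}\le e^{-(d+1)}\le e^{-n/(30k)},$$
because $4e^2<30$. ∎

*Proof of the lower bounds in Theorem 6(c) for $L\le2$.* Take $n=\lfloor m/2\rfloor\ge m/3$ and $k=b$. Let the markers be permanent rank-one events, with their letters as decisions. The answer is the bit of the placement. By Lemma 4 the event view shows the positions of a fixed set of at most $b$ markers. For admissible $n,b$, Lemmas 14 and 7 give
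$$\mathrm{Err}^{\rm obl}_L(b,m)\ge\tfrac12-\tfrac12\,\varepsilon(n,b).$$
The right side is $\frac12$ when $m\ge8b^2$, which covers (1). When $b\le m/1000$ it is at least $\frac12-\frac12e^{-m/(90b)}$, which gives (2). ∎

### 2.5 Three or more ranks

A time-aware rule does not inspect a fixed set of markers. However, whether a line clears a *fixed threshold* can be made almost independent of the order of the markers. We achieve this by placing the chain at a random scale, as in the local repetition lemma of Feige, Koren and Tennenholtz [6].

A *filter map* $\psi$ assigns a weight $\psi(x,t)\in\{0,1,2\}$ to each marker $x$ and position $t$. For a placement $(t_x)$, put $w_x=\psi(x,t_x)$. The *filtered view* and its weight are
$$V=\{(x,t_x,w_x):w_x>0\},\qquad\|V\|=\sum_xw_x.$$

**Lemma 15 (Hiding the bit from a threshold).** For admissible $n,k$ and $\delta>0$, there is an opposite pair $\mu_0,\mu_1$ in some $[R]$ such that, for every filter map and every $j\le k$,
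$$\frac12\sum_{\|v\|=j}\bigl|\mu_0(V=v)-\mu_1(V=v)\bigr|\le\varepsilon(n,k)\,\mu(\|V\|=j)+\delta,\tag{5}$$
where $\mu=\frac12(\mu_0+\mu_1)$.

*Proof.* Take the pair in $[N]$ from Lemma 14 with slack $\delta/2$, and put $R=N^D$. Split $[R]$ recursively into $N$ equal consecutive intervals, which gives a tree of depth $D$. Choose a depth uniformly from $\{0,\dots,D-1\}$ and then a uniform interval $I$ at that depth, with children $I_1,\dots,I_N$.

To sample $\mu_z$, independently draw positions $(s_x)$ from the law of Lemma 14 with bit $z$. Then draw each $t_x$ uniformly and independently from $I_{s_x}$. This preserves the bit.

Fix $\psi$, and let $p_x(J)$ be the law of $\psi(x,t)$ for $t$ uniform in an interval $J$. Along a uniform path from the root to a leaf, $p_x$ is a martingale in $\mathbb R^3$ of Euclidean norm at most one. Its expected squared increments sum to at most one, so
$$\mathbb E\,\frac1N\sum_{s=1}^N\|p_x(I_s)-p_x(I)\|_2^2\le\frac1D.$$
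On three points, total variation is at most Euclidean distance. Cauchy–Schwarz therefore gives
$$\eta:=\mathbb E\sum_x\sum_{s=1}^N\mathrm{TV}\bigl(p_x(I_s),p_x(I)\bigr)\le\frac{2nN}{\sqrt D}.$$

Consider a modified experiment. Given $I$, draw the weights $w_x$ independently from $p_x(I)$ and independently of $(s_x)$. Then draw each $t_x$ uniformly from $\{t\in I_{s_x}:\psi(x,t)=w_x\}$, using a dummy value if this set is empty. For each $z$, the two experiments can be coupled to agree except with probability $\eta$.

In the modified experiment, $(I,w)$ is independent of $(s_x)$, and its law does not depend on $z$. Given $(I,w)$ with $\sum_xw_x=j$, the filtered view is a fixed randomized function of the positions $s_x$ of at most $k$ fixed markers. So the left side of (5) for the modified experiment is at most $\varepsilon(n,k)+\delta/2$ times its probability of weight $j$.

Returning to the original experiment changes the left side by at most $2\eta$ and that probability by at most $\eta$. Choose $D$ so that $6nN/\sqrt D\le\delta/2$. This choice does not depend on $\psi$. ∎

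*Proof of (1) and (2) for $L\ge3$.* Put
$$\rho=\lceil L/8\rceil,\qquad r=\rho+1,\qquad n=\lfloor m/(4r)\rfloor,\qquad k=\lfloor2b/\rho\rfloor .$$
Then $2r-1\le L$. Either hypothesis gives $m\ge50b$. Hence $4r\le L/2+8\le m$, so $n\ge m/(8r)\ge m/(16\rho)$ and $b\le4rn\le m$.

Under the hypothesis of (1),
$$4k^2\le\frac{16b^2}{\rho^2}\le\frac{128\,m}{2500\,\rho}\le n.$$
Under that of (2), either $k=0$ or $n/k\ge m/(32b)\ge30$. In both cases $n,k$ are admissible. Writing $\varepsilon=\varepsilon(n,k)$, we have
$$\varepsilon=0\ \text{ in case (1)},\qquad\varepsilon\le e^{-m/(960b)}\ \text{ in case (2)}.\tag{6}$$

*The histories.* Fix $\delta>0$ and take $R,\mu_0,\mu_1$ from Lemma 15. Divide $T=(4r+1)R$ slots into blocks of length $R$, numbered from $1$. For each *stage* $i\in[r]$, independently draw a fair bit $z_i$ and a placement from $\mu_{z_i}$. A marker of stage $i$ with letter $a$ and position $t$ produces two grants, each at offset $t$ of its block.

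| grant | block | rank | lease | block of expiry |
|---|---|---|---|---|
| upper | $4i-3$ | $2(r-i)+2$ | $(3+2a)R$ | $4i+2a$ |
| lower | $4i-1$ | $2(r-i)+1$ | $(3-2a)R$ | $4i+2(1-a)$ |

In stage $1$ we use instead rank $2r-1$ for upper grants and rank $1$ for lower grants. This is a fixed list of $4rn$ events with ranks in $[L]$.

*The answer is a parity.* Let $s_i=z_1\oplus\dots\oplus z_i$, with $s_0=0$. We claim that after stage $i$ the record expires in block $4i+2s_i$ and outranks all events of later stages.

If $s_{i-1}=0$, no record is live in block $4i-3$. The upper grants are applied, and the last of them expires in block $4i+2z_i$. It blocks the lower grants.

If $s_{i-1}=1$, then $i\ge2$. The old record blocks the upper grants and expires before the lower ones. The lower grants are applied, and the last of them expires in block $4i+2(1-z_i)$.

The statement about ranks follows from the table, so the claim holds by induction. The query is at the end of block $4r+1$. The answer is APPROVE exactly when $s_r=1$, and the law is balanced.

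*The view factorizes at its lowest line.* Fix an order and let $V$ be the event view. The distance between its laws under the two answers is
$$\Gamma=\sum_v\bigl|\mathbb E[(-1)^{z_1+\dots+z_r}\mathbf 1\{V=v\}]\bigr| .$$
For a possible event line $\theta$, let $V_j^\theta$ be the set of event lines of stage $j$ that are present and lie at or above $\theta$. Consider the filter map that counts how many of a marker's two grants lie at or above $\theta$. Its filtered view determines $V_j^\theta$ and has weight $|V_j^\theta|$.

Let $v$ be a set of $b$ lines with lowest line $\theta$ and stage parts $v_1,\dots,v_r$. Then $V=v$ exactly when $V_j^\theta=v_j$ for every $j$. By independence of the stages, the term of $v$ in $\Gamma$ equals
$$\prod_{j=1}^r\tfrac12\bigl|\mu_0(V_j^\theta=v_j)-\mu_1(V_j^\theta=v_j)\bigr| .$$

Fix $\theta$, lying in stage $i$, and sizes $b_j=|v_j|$ with sum $b$. Sum each factor over $v_j$. Stage $i$ contributes at most
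$$P_i=\mu(\theta\in V_i^\theta,\ |V_i^\theta|=b_i).$$
Each other stage contributes at most $P_j=\mu(|V_j^\theta|=b_j)$. If $b_j\le k$, it also contributes at most $\varepsilon P_j+\delta$, by (5).

At least half of the $\rho$ stages other than $i$ have $b_j\le k$, since the sizes sum to $b$. All contributions are at most one, so their product is at most
$$\varepsilon^{\rho/2}\prod_{j=1}^rP_j+\rho\,\delta\,\mathbb P(\theta\text{ is present}).$$
The product $\prod_jP_j$ is the probability that $V$ has lowest line $\theta$ and stage sizes $(b_j)$. These probabilities sum to one. There are at most $(b+1)^r$ size vectors, and $\sum_\theta\mathbb P(\theta\text{ is present})\le m$. Therefore
$$\Gamma\le\varepsilon^{\rho/2}+\rho\,m\,(b+1)^r\delta .$$

The coefficient of $\delta$ does not depend on $R$. Letting $\delta\to0$ and applying Lemma 7 gives $\mathrm{Err}_L\ge\frac12-\frac12\varepsilon^{\rho/2}$. With (6) and $\rho\ge L/8$, this proves (1) and (2). ∎

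By Lemma 4, the lower bounds of part (c) for $L\ge3$ follow as well.

### 2.6 Uniform sampling attains the exponent

**Proposition 16.** Let $60\sqrt{Lm}\le b\le m$, and keep $b$ of the $m$ events uniformly at random. There is a reader whose error on every history is at most $\frac12-e^{-2000Lm/b}$.

This rule is both order oblivious and a random fixed score. The proposition therefore gives (3) in parts (b) and (c) and completes the proof of Theorem 6.

*Proof.* A *selection* $\mathbf e$ chooses, for each rank, either an event of that rank or a blank at time $0$. Let $|\mathbf e|$ be the number of chosen events. Let $F(\mathbf e)=\pm1$ be the answer obtained by replaying only them, with $+1$ for APPROVE. Let $K(\mathbf e)$ count the events that are later than the choice made for their rank.

At most $\binom{K+L-1}{L-1}$ selections have $K(\mathbf e)=K$. Exactly one has $K(\mathbf e)=0$, and by Lemma 2 its value of $F$ is the true answer $f$.

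*A weight concentrated at zero.* Define the entire function
$$q(x)=\prod_{i=1}^{L+1}\Biggl(\frac{\sin(\pi\sqrt{x/i})}{\pi\sqrt{x/i}}\Biggr)^2 .$$
It satisfies $q(0)=1$ and $q(1)=\dots=q(L+1)=0$, and $0\le q(K)\le(L+1)!/(\pi^2K)^{L+1}$ for $K\ge1$. For $K>L+1$ we have $\binom{K+L-1}{L-1}\le(2K)^{L-1}/(L-1)!$. Hence
$$\sum_{K\ge1}\binom{K+L-1}{L-1}q(K)\le\frac{L(L+1)2^{L-1}}{\pi^{2L+2}}\sum_{K>L+1}\frac1{K^2}\le\frac12.\tag{7}$$

We also need its forward differences $\Delta^jq(0)$. Write $q(x)=\mathbb E\cos(Y\sqrt x)$, where $Y$ is a sum of independent uniform variables, two on each interval $[-\pi/\sqrt i,\pi/\sqrt i]$. Then $|Y|\le4\pi\sqrt{L+1}$, so $Y^2\le32\pi^2L$. The identity
$$\frac{d}{dx}\cos(y\sqrt x)=-\frac{y^2}2\int_0^1\cos(ys\sqrt x)\,ds$$
shows by induction that the $j$th derivative of $\cos(y\sqrt x)$ has absolute value at most $(y^2/2)^j/j!$ on $x\ge0$. A $j$th difference is an average of $j$th derivatives, so
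$$|\Delta^jq(0)|\le(16\pi^2L)^j/j!.\tag{8}$$

*An estimator.* Put $p=b/(6m)$, and first suppose that a set $S$ contains each event independently with probability $p$. Let $K_S(\mathbf e)$ count the events of $S$ that are later than the choice for their rank. Define
$$\gamma_j=\Bigl(\frac{1-p}p\Bigr)^j\Delta^jq(0),\qquad G=\sum_{\mathbf e\subseteq S}F(\mathbf e)\,p^{-|\mathbf e|}\,\gamma_{K_S(\mathbf e)},$$
where blanks are always available. The value of $G$ can be computed from $S$.

Given $\mathbf e\subseteq S$, the count $K_S(\mathbf e)$ is binomial with parameters $K(\mathbf e)$ and $p$. Newton's formula $q(K)=\sum_j\binom Kj\Delta^jq(0)$ yields
$$\mathbb E\,G=\sum_{\mathbf e}F(\mathbf e)(1-p)^{K(\mathbf e)}q(K(\mathbf e)).$$
By (7), $f\,\mathbb E\,G\ge\frac12$. At most $2^{j+L}$ selections in $S$ have $K_S(\mathbf e)=j$, so (8) gives
$$|G|\le p^{-L}\sum_{j\ge0}2^{j+L}|\gamma_j|\le(2/p)^Le^{32\pi^2L/p}\le e^{317L/p}=:A.$$

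*The reader.* The reader draws $N\sim\mathrm{Bin}(m,p)$. If $N\le b$, it takes $S$ to be a uniform $N$-subset of its view and outputs $\pm1$ with mean $G/A$. This reproduces the independent sample on the event $|S|\le b$. If $N>b$, it guesses. That case has probability at most $\binom mbp^b\le(e/6)^b\le2^{-b}$. Thus
$$f\,\mathbb E[\text{output}]\ge\frac1{2A}-2^{-b}.$$
By hypothesis $A=e^{1902Lm/b}\le e^{0.53b}$ and $b\ge60$, so $2^{-b}\le1/(4A)$. The error is at most $\frac12-\frac1{8A}$. Since $Lm/b\ge1$, this is at most $\frac12-e^{-2000Lm/b}$. ∎

## 3 Related work

**Retention under supersession.** The process, the order-oblivious class and the bound we start from are due to Guo and Guo [1]. They also treat rules that are close to order oblivious and rules that cannot see authority. A priority rule need not be either. They show that one line suffices with a single rank or without leases, so leases and a second rank are both necessary in Theorem 6(a). With leases, they gave counterexamples for two particular scores and conjectured the general statement. We know of no earlier proof of it.

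**Limits of scoring items separately.** Zhang, Jia and Zhu show that selection by proximity to one query embedding can fill the budget with one of two required kinds of evidence [7]. Mirzanejad studies when exact single-token importance fails to select a good attention support [8]. Work on context selection shows that deterministic per-message selectors cannot detect redundancy [9]. These results concern coverage or the value of a selected set. Ours bound the decision error of an unrestricted reader, who may also draw conclusions from which lines are absent.

**Low-degree tests and discrepancy.** The duality in Lemma 13 is of the kind used by Bogdanov, Ishai, Viola and Williamson for bounded indistinguishability [10]. The doubling argument comes from Beigel's lower bound for ODD-MAX-BIT [4]. Here the same markers are moved again and again, which lets the advantage vanish with $m$ fixed. Hilbert's inequality as a discrepancy bound for comparison is taken from [2], and the random-scale argument from [6]. Our proofs connect these tools to top-$b$ retention through the crossing histories and the factorization at the lowest retained line.

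**Reconstruction from subsequences.** Krasikov and Roditty showed that a word of length $m$ is determined by the multiset of its subsequences of length $O(\sqrt m)$ [11]. Their argument rests on polynomials whose value at zero dominates their other integer values, as constructed by Borwein, Erdélyi and Kós [12]. The function $q$ serves the same purpose. Its product form follows small-error search, which devotes one step to each small count [13]. Inverting random deletions through linear statistics is standard in trace reconstruction [14, 15]. Lemma 13 concerns laws on placements and gives no lower bound for reconstructing an individual word.

## 4 Discussion

**What to keep.** The obstacle is competition between ranks within one ranking. By Lemma 2, a store with one slot per rank for each key is exact. It overwrites a slot whenever an event of that rank arrives, and it never examines a lease while writing. With three ranks it holds three lines per key. A single ranking needs a budget of order $\sqrt m$ to guarantee any advantage at all.

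**Scope of the results.** Theorem 6 is a worst-case statement over log lengths, and its time-aware lower bounds use very long logs and leases. Proposition 11 and Corollary 12 are the statements for short logs. The hard histories of Theorem 6 are reorderings of a common multiset, but unlike the pair in [1] they may differ in more than two lines. The constants are not optimized, and the threshold is located only up to a constant factor. Scores computed from the whole ordered log lie outside our class. No such bound can hold for all of them, since they can mark the last event of each rank.

## References

[1] T. Guo and C. Guo. Agent memory as rate-limited filtering: Explicit state outlasts long context beyond a reader-dependent horizon. arXiv:2611.02361, 2026.

[2] S. Srinivasan and A. Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703, 2023.

[3] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Second edition, Cambridge University Press, 1952.

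[4] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity* 4, 1994.

[5] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[6] U. Feige, T. Koren and M. Tennenholtz. Chasing ghosts: Competing with stateful policies. arXiv:1407.7635, 2014.

[7] B. Zhang, J. Jia and F. Zhu. Covering the unseen: Information demand coverage optimization for retrieval-augmented generation. arXiv:2606.29328, 2026.

[8] I. Mirzanejad. When exact token importance is not enough: Limits of top-K selection in LLM attention. arXiv:2611.32324, 2026.

[9] Surface, pairwise, or joint: When to escalate context selection under reducible uncertainty. arXiv:2612.41020.

[10] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[11] I. Krasikov and Y. Roditty. On a reconstruction problem for sequences. *Journal of Combinatorial Theory, Series A* 77, 1997.

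[12] P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on $[0,1]$. *Proceedings of the London Mathematical Society* 79, 1999.

[13] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

[14] A. De, R. O'Donnell and R. A. Servedio. Optimal mean-based algorithms for trace reconstruction. *STOC*, 2017.

[15] F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *STOC*, 2017.
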